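# Exact excess risk exponent of the Lipschitz classifier for positive-unlabeled learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study positive-unlabeled (PU) classifiers that optimize a weighted integral probability metric. Kwon, Kim, Sugiyama and Paik bounded their excess risk for general hypothesis spaces, and obtained the rate $n^{-\alpha(1+q)/(2\alpha+d)}$ for a ball in a reproducing kernel Hilbert space. Here $\alpha$ is the smoothness, $q$ the noise exponent and $d$ the dimension. We treat the bounded Lipschitz functions, which correspond to the Dudley metric. For every $d\ge4$, with $n$ positive observations and abundant unlabeled data, the optimally tuned Lipschitz classifier has excess risk
$$n^{-\frac{2\alpha(1+q)}{d(2+\alpha)}}$$
up to logarithmic factors. It is therefore minimax optimal up to logarithms in dimension four, although uniform convergence suggests failure from dimension three. In dimension five and above it is polynomially suboptimal, however the Lipschitz constant is selected. The upper bound rests on a result about optimal transport: for $d\ge4$, the Kantorovich potential between a uniform sample and the uniform distribution oscillates by at most a polylogarithmic multiple of the distance between neighboring points.

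## 1 Introduction

In PU learning, a binary classifier is trained on a positive sample and an unlabeled sample, the second usually being much larger. Kwon et al. (2019) observed that the hinge risk is linear on functions bounded by one. Minimizing it over a hypothesis space thus amounts to computing a weighted integral probability metric (WIPM) between the two samples. They proved a general excess risk bound in terms of Rademacher complexity. For the weighted maximum mean discrepancy (WMMD), a closed form gave them a much faster rate.

It is natural to ask how far the general bound can be improved, and whether the faster rate survives without the closed form. The basic test case is the class of bounded Lipschitz functions, which Sriperumbudur et al. (2012) studied alongside kernel balls. Its WIPM optimizer solves the dual of a partial optimal transport problem. The analyses of Lipschitz classifiers known to us use uniform convergence, which deteriorates when $d>2$. They do not tell whether the classifier itself deteriorates.

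In this paper we determine the exact exponent for $d\ge4$. A heuristic explains its value. Sampling noise makes a $1$-Lipschitz optimizer rough at the scale $a=n^{-1/d}$, and also makes it stiff: a mean slope $s$ costs about $as^2$ per unit volume. To change the predicted label on a region of diameter $H$, the optimizer must rise by at least $a$. This costs $a^3/H^2$, while a margin $t$ repays $ta$. Margins below $a^2/H^2$ are therefore ignored. For $d>4$, this threshold exceeds the statistical noise level $(a/H)^{d/2}$.

We prove the following.

- A lower bound that holds simultaneously for all Lipschitz constants, and hence for every tuning procedure (Theorem 1).
- An upper bound with the same exponent for all $d\ge4$, polynomially better than uniform convergence gives (Theorem 2).
- A flatness theorem for optimal transport with Euclidean cost in dimension $d\ge4$ (Theorem 3).

## 2 Preliminaries

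We first describe the model and then the structure of the optimizer.

### 2.1 Problem settings

To avoid boundary effects, the input space is the flat torus $(\mathbb R/\mathbb Z)^d$, with distance $|x-x'|$. The class-prior $\pi_+\in(0,1)$ is known. We observe $n$ positive points $x_1,\dots,x_n$ and, independently, $n_{\rm u}$ unlabeled points. Their empirical distributions are $P_n$ and $Q_{n_{\rm u}}$. Let $\eta(x)=P(Y=1\mid X=x)$.

Fix $0<\alpha\le1$ and $0<q\le1/\alpha$. Let $\mathcal P$ be the class of distributions satisfying the assumptions of Kwon et al. (2019, Theorem 3), placed on the torus:

- (A1) The positive and marginal distributions have densities $p_+$ and $p_X$.
- (A2) Both are $\alpha$-Hölder with constant $C_{\rm H}$.
- (A3) $p_X\ge p_{\min}>0$.
- (A4) $P_X(|2\eta-1|\le\tau)\le C_{\rm noise}\tau^q$ for $0<\tau\le1$.

For larger $q$, the function $\eta$ cannot cross $1/2$ (Audibert and Tsybakov, 2007). In lower bounds we assume that $p_{\min}\le1/2$, and that $C_{\rm H}$ and $C_{\rm noise}$ exceed thresholds depending on $d,\alpha,q,\pi_+$.

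A function $f$ predicts $+1$ where $f>0$. With $g=2\pi_+p_+-p_X=(2\eta-1)p_X$, its excess misclassification risk is
$$\mathcal E(f)=\int|g|\,\mathbf 1\{\mathbf 1_{f>0}\ne\mathbf 1_{g>0}\}.$$
The constants $c,C$, and those implicit in $\lesssim$, depend only on the fixed parameters. Sample sizes are assumed sufficiently large. We write $|U|$ for the volume of a set $U$.

### 2.2 WIPM optimizer over bounded Lipschitz functions

Let $\mathcal F_h$ be the set of $1$-Lipschitz functions with values in $[-h,h]$. The *Lipschitz classifier* uses a maximizer $\hat f$ of
$$2\pi_+P_nf-Q_{n_{\rm u}}f,\qquad f\in\mathcal F_h.\tag{1}$$
Thus $\hat f/h$ is the estimator of Kwon et al. for the hypothesis space $\{\|f\|_\infty\le1,\ \mathrm{Lip}(f)\le1/h\}$.

We call $f(x)=\max\{y_0,\ \max_i(y_i-|x-x_i|)\}$ a *cone function*. One can always take $y_i=f(x_i)$ and $y_0=\min f$. The next lemma is standard duality; see Appendix A.

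**Lemma 1.** *Every maximizer $\hat f$ agrees on both samples with a maximizer that is a cone function. Give each positive point mass $m=2\pi_+/n$ and each unlabeled point mass $1/n_{\rm u}$. There is a fractional partial matching of these masses such that:*

1. *$x_i$ is matched to an unlabeled point $z$ only if $\hat f(x_i)-\hat f(z)=|x_i-z|$;*
2. *$x_i$ is fully matched if $\hat f(x_i)<h$, and $z$ is fully matched if $\hat f(z)>-h$.*

Our upper bounds hold for all maximizers, and our lower bound holds for all cone maximizers. Some such convention is necessary, because for very small $h$ a maximizer is essentially arbitrary away from the samples.

## 3 Excess risk of the Lipschitz classifier

The benchmark is the WMMD rate $n^{-\alpha(1+q)/(2\alpha+d)}$. No classifier improves on it over $\mathcal P$, whatever $n_{\rm u}$ is. This standard fact is checked in Appendix B.1.

### 3.1 Bounds from uniform convergence

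For $d\ge3$, Corollary 1 of Kwon et al. gives a bound of order $h^{\alpha(1+q)}+n^{-1/d}/h$. Localizing the argument gives the following improvement, proved in Appendix A.

**Proposition 1.** *Let $n_{\rm u}\ge n$ and $h=n^{-1/(d+\alpha\max(2,d))}$. Then*
$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat f)\le C(\log n)^{1+q}\,n^{-\frac{\alpha(1+q)}{d+\alpha\max(2,d)}}.$$

Up to logarithms, this meets the benchmark only for $d\le2$.

### 3.2 The exact exponent

**Theorem 1 (Lower bound for every Lipschitz constant).** *Let $d\ge4$ and $n_{\rm u}\ge n^{1+5/d}$. There is a distribution in $\mathcal P$ under which, with probability at least $1/2$, every cone maximizer $\hat f$ for every $h>0$ satisfies*
$$\mathcal E(\hat f)\ge c\,n^{-\frac{2\alpha(1+q)}{d(2+\alpha)}}.$$

**Theorem 2 (Matching upper bound).** *Let $d\ge4$, $n_{\rm u}\ge n^{1+2/d}$ and $h=n^{-1/d}(\log n)^{14}$. Every choice of maximizer satisfies*
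$$\sup_{\mathcal P}\mathbb E\,\mathcal E(\hat f)\le(\log n)^C\,n^{-\frac{2\alpha(1+q)}{d(2+\alpha)}}.$$

The proofs are in Appendices B and C. The table lists the exponents of $1/n$ for $d\ge4$.

| Bound | General exponent | $\alpha=q=1$ |
|---|---|---|
| Corollary 1 of Kwon et al. | $\frac{\alpha(1+q)}{d(1+\alpha+\alpha q)}$ | $\frac2{3d}$ |
| Proposition 1 | $\frac{\alpha(1+q)}{d(1+\alpha)}$ | $\frac1d$ |
| **Exact (Theorems 1 and 2)** | $\frac{\alpha(1+q)}{d(1+\alpha/2)}$ | $\frac4{3d}$ |
| Minimax | $\frac{\alpha(1+q)}{d+2\alpha}$ | $\frac2{d+2}$ |

The last two rows agree at $d=4$ and differ for every $d\ge5$. The tuning in Theorem 2 involves neither $\alpha$ nor $q$. Its Lipschitz constant is so large that the Rademacher bound decays only logarithmically.

## 4 Flatness of the optimal transport potential

Given points $x_i$ and weights $y_i$, put $v_i(x)=y_i-|x-x_i|$. The *cell* $C_i$ is the set where $v_i$ is the largest of these functions. If all cells have equal volume, sending $C_i$ to $x_i$ is an optimal transport for the Euclidean cost, and $\max_iv_i$ is its Kantorovich potential.

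**Theorem 3 (Flatness).** *Let $d\ge4$, and let $x_1,\dots,x_N$ be independent and uniform on a cubic flat torus of volume $N$. Put $r=(\log N)^{13}$. With probability at least $1-e^{-c\log^2N}$, there are weights $y_i\in[0,r]$ such that every cell has volume one and $\max_iv_i\ge0$ everywhere. In particular, $C_i\subseteq B(x_i,r)$ for all $i$.*

The proof, in Appendix D, confines the potential to $[0,r]$ and shows that its fluctuations are $o(r)$. The difficulty is that cells may a priori be as long as $r$, so the sensitivity estimates must grow sublinearly in $r$. Theorem 2 follows by comparing $\hat f$ locally with this flat potential.

## 5 Related work

**Lipschitz classifiers:** Upper bounds by uniform convergence were given by von Luxburg and Bousquet (2004) and Gottlieb et al. (2014). Sriperumbudur et al. (2012) linked Lipschitz classification to the Kantorovich and Dudley metrics. Chapel et al. (2020) applied partial optimal transport to PU learning. We know of no earlier exact exponent, or proof of suboptimality under optimal tuning, for (1).

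**Suboptimality of empirical risk minimization:** The classical examples are due to Birgé and Massart (1993). Kur et al. (2024) proved that convex least squares is suboptimal for $d\ge5$. Their threshold is the one predicted by the entropy integral. For Lipschitz functions that prediction is $d=2$, so the threshold found here has a different origin.

**Random transport and random surfaces:** For quadratic cost, Caracciolo et al. (2014) proposed approximating optimal matching by a Poisson equation, and Goldman et al. (2021) developed a rigorous linearization theory. Chatterjee et al. (2010) constructed a fair allocation with small cells, which does not minimize the transport cost. The critical dimension four is familiar from the argument of Imry and Ma (1975). Dario et al. (2023) established it for uniformly convex lattice surfaces in a random field. We borrow from that literature the idea of bounding fluctuations through a Green function, but uniform convexity is not available here.

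**Tools:** The derivative of cell volumes is a graph Laplacian, as in Kitagawa et al. (2019). We also use the truncations of Stampacchia (1965), the exponential weights of Agmon (1982), and the Gaussian case of the Harnack inequality of Wang (1997). The opposite shifts in Appendix B are modeled on the Mermin–Wagner argument.

## 6 Concluding remarks

The general WIPM bound can be improved polynomially for Lipschitz functions, but for $d\ge5$ it cannot reach the WMMD rate. The kernel ball then has a statistical advantage in addition to its closed form.

We have not determined the exponent for $d=3$. It lies between that of Proposition 1 and the minimax exponent, and our heuristic predicts the latter. Comparable sample sizes, domains with boundary and the exact logarithmic factors also remain open.

## Appendix A Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Let $z_k$ be the unlabeled points. Consider the linear program of maximizing $m\sum_iy_i-n_{\rm u}^{-1}\sum_kw_k$ subject to
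$$y_i-w_k\le|x_i-z_k|,\qquad y_i\le h,\qquad w_k\ge-h.$$
The sample values of any $f\in\mathcal F_h$ are feasible. Conversely, a feasible pair gives a cone function $f\in\mathcal F_h$, with $y_0=-h$, such that $f(x_i)\ge y_i$ and $f(z_k)\le w_k$. Hence the sample values of $\hat f$ solve the program, and the associated cone function has the same sample values. A dual solution is the required matching, by complementary slackness. ∎

*Proof of Proposition 1.* Fix $x_0$ and let $\nu=2\pi_+P_n-Q_{n_{\rm u}}$. For $k$ independent points in a unit ball, the expected deviation of the empirical mean, uniformly over $1$-Lipschitz functions, is $O(k^{-1/\max(2,d)}\log(2k))$ (Fournier and Guillin, 2015). Apply this conditionally on the numbers of sample points in $B(x_0,2h)$, together with McDiarmid's and Bernstein's inequalities. With probability $1-O(1/n)$, every $2$-Lipschitz $\phi$ supported in that ball satisfies
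$$\Big|\nu\phi-\int g\phi\Big|\lesssim h^{d+1}(nh^d)^{-1/\max(2,d)}\log n=h^{d+1+\alpha}\log n.$$

Suppose that $g(x_0)\ge Ch^\alpha\log n$ but $\hat f(x_0)\le0$. Then $\phi=(h-|\cdot-x_0|-\hat f)_+$ is such a function, $\int\phi\gtrsim h^{d+1}$, and $\hat f+\phi\in\mathcal F_h$. For large $C$ we get $\nu\phi>0$, contradicting optimality. The negative case is symmetric. Integrating over $x_0$ and using (A3) and (A4) proves the claim. ∎

## Appendix B Proof of Theorem 1

### B.1 The distributions

Let $H$ be the reciprocal of a large integer and put $t=H^\alpha$. Since $\alpha q\le1$, there is a multiple $W$ of $2H$ with $W\asymp t^q$. Tile the slab $S=\{0\le x^{(1)}<W\}$ by cubes of side $H$. Group them into dominoes along the first coordinate direction $\mathbf e$. Let $S'$ be the union of the first cubes of the dominoes, and write $x'=x+H\mathbf e$ for $x\in S'$.

Give each domino a sign, written $\sigma(x)$. For $x$ in a cube $Q\subseteq S'$, set
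$$\psi(x)=\sigma(x)\operatorname{dist}(x,\partial Q)^\alpha,\qquad\psi(x')=-\psi(x).$$
Put $\psi=0$ off $S$.

Split the remaining range of $x^{(1)}$ into two intervals $I_\pm$. Let $g_0=\pm\min\{1,A\operatorname{dist}(x^{(1)},\partial I_\pm)^\alpha\}$ on $I_\pm$, and $g_0=0$ on $S$. For a large constant $A$, the splitting point can be chosen so that $\int g_0=2\pi_+-1$. Define
$$2\pi_+p_+=1+g_0,\qquad p_X=1-\psi.$$
These are Hölder densities with $\pi_+p_+\le p_X$ and $p_X\ge1/2$. Moreover $g=g_0+\psi$, and for $\tau\le1$,
$$|\{|g|\le\tau\}|\lesssim W\min(1,\tau^{1/\alpha}/H)+\tau^{1/\alpha}\lesssim\tau^q.$$
So the distribution belongs to $\mathcal P$.

For the benchmark in Section 3, take instead $p_X=1$, $2\pi_+p_+=1+g_0+\psi$ and $nH^{2\alpha+d}\asymp1$. Flipping one sign gives Kullback–Leibler divergence $O(1)$. Assouad's lemma then bounds the minimax risk below by $ctW\asymp n^{-\alpha(1+q)/(2\alpha+d)}$.

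### B.2 The lower bound

Put $a=n^{-1/d}$. Choose $H$ with $c_0a^2/2\le tH^2\le c_0a^2$, where the small constant $c_0$ is fixed at the end. Then $a=o(H)$ and $atW\gtrsim n^{-7/(3d)}$. Draw the signs independently and uniformly. The positive sample is independent of them. Let $\rho(x)$ be the distance from $x$ to that sample.

**[Step 1] Three events.** Since $\mathbb E[1/\rho(x)]\lesssim1/a$, with probability at least $0.9$,
$$\int_S\rho^{-1}\le CW/a.\tag{2}$$

Modulo constants, the cone functions have a uniform $1/n$-net of size $(Cn)^n$. By Hoeffding's inequality, with probability at least $0.9$, all of them satisfy
$$|Q_{n_{\rm u}}f-P_Xf|\le C\sqrt{n\log n/n_{\rm u}}+2/n=o(atW).\tag{3}$$

For each multiple $h'\in(0,d]$ of $1/n$, fix a cone maximizer $f_0$ of $2\pi_+P_nf-\int f$ over $\mathcal F_{h'}$. These $dn$ functions are independent of the signs, and there are at least $H^{1-d}$ dominoes. By Hoeffding's inequality, with probability $1-o(1)$ they all satisfy
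$$|\{x\in S':\sigma(x)(f_0(x)-f_0(x'))>0\}|\le0.6|S'|.\tag{4}$$

Thus for some fixed signs, (2)–(4) hold together with probability at least $1/2$. Assume that they hold, and let $f$ be a cone maximizer for any $h$.

If its prediction is constant, then $\mathcal E(f)\gtrsim tW$ and we are done. Otherwise $|f|\le\sqrt d$, so we may assume $h\le d$. Round $h$ up to $h'$, and take the corresponding $f_0$. Clipping shows that $f$ maximizes (1) over $\mathcal F_{h'}$ up to an error $3/n$.

**[Step 2] Stiffness.** Put $u=f-f_0$ and $I=\int_{S'}|u(x)-u(x')|\,dx$. Let $f_*\in\mathcal F_{h'}$ be the cone function whose parameters are the averages of those of $f$ and $f_0$, normalized as in Section 2.2. Then $\Gamma=f+f_0-2f_*$ is nonnegative and vanishes at the positive points.

Compare each of $f$ and $f_0$ with $f_*$ in its own objective, and add the two inequalities. By (3),
$$\int\Gamma\le\int\psi(f-f_*)+o(atW).$$
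Since $f-f_*=(u+\Gamma)/2$, $|\psi|\le1$ and $\int\psi u\le tI$, this gives
$$\int\Gamma\le tI+o(atW).\tag{5}$$

Define a scalar field $\xi$ that vanishes off $S$ and at both ends of each domino, by
$$\partial_1\xi(x)=2t\operatorname{sign}(u(x)-u(x'))=-\partial_1\xi(x'),\qquad x\in S'.$$
Then $|\xi|\le2tH$ and $\int u\,\partial_1\xi=2tI$. The inequality $|z+\xi\mathbf e|+|z-\xi\mathbf e|\le2|z|+\xi^2/|z|$, applied to each cone, gives
$$2f_*(x)\le f(x+\xi\mathbf e)+f_0(x-\xi\mathbf e)+\xi^2/\rho(x).\tag{6}$$
A change of variables along lines gives $\int f(x+\xi\mathbf e)(1+\partial_1\xi)=\int f$. As $f$ is $1$-Lipschitz,
$$\int f(x+\xi\mathbf e)\le\int f-\int f\,\partial_1\xi+\int|\xi\,\partial_1\xi|.$$
The same holds for $f_0$ and $-\xi$. Integrating (6) and using (2), we obtain $2tI\le\int\Gamma+Ct^2H^2W/a$. With (5), this yields
$$I\le(Cc_0+o(1))\,aW,\tag{7}$$
where $C$ does not depend on $c_0$.

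**[Step 3] Roughness.** For small $\epsilon$, let $U=\{x\in S:0<f(x)\le\epsilon a\}$. By (2), the part of $U$ where $\rho\le\sqrt\epsilon\,a$ has volume $O(\sqrt\epsilon\,W)$.

At any other point of $U$ the value of $f$ is attained by a cone, since $\min f\le0$. Move the point a distance $k\epsilon a$ toward the apex, for an integer $0\le k\le1/(2\sqrt\epsilon)$. It stays in the same cell, and $f$ increases by exactly $k\epsilon a$. Each such map is injective off a null set and has Jacobian at least $2^{1-d}$. The images for different $k$ are disjoint and lie within distance $a$ of $S$. Hence $|U|\le C\sqrt\epsilon\,W$.

**[Step 4] Conclusion.** Fix $\epsilon$ so that $|U|\le0.1|S'|$. By (7), we can then fix $c_0$ so that $|u(x)-u(x')|\le\epsilon a$ outside a subset of $S'$ of volume $0.1|S'|$.

Suppose that $x$ is outside this subset, that $x,x'\notin U$, and that both are classified correctly. Then $\sigma(x)(f(x)-f(x'))>\epsilon a$, so $x$ belongs to the set in (4). Consequently $f$ misclassifies a subset of $S$ of volume at least $0.2|S'|$. Since $|\psi|\ge ct$ on $S$ outside a set of volume $0.1|S'|$,
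$$\mathcal E(f)\gtrsim tW\asymp a^{2\alpha(1+q)/(2+\alpha)}.\qquad∎$$

## Appendix C Proof of Theorem 2

We use Theorem 3. Put $a=n^{-1/d}$, and define $H$ and $t$ by
$$t=H^\alpha,\qquad tH^2=a^2(\log n)^{28d+33}.$$
Fix $x_0$ with $|g(x_0)|\ge C_1t$, for a large constant $C_1$, and let $\vartheta=\operatorname{sign}g(x_0)$. We show that $\vartheta\hat f(x_0)>0$ except with probability $e^{-c\log^2n}$. Integration and (A3)–(A4) then give $\mathbb E\,\mathcal E(\hat f)\lesssim t^{1+q}$, as required. We discard events of this probability without further comment.

**[Step 1] Reference points.** Let $\Lambda$ be the cube of side $H$ centered at $x_0$, and put
$$\lambda=\frac{p_X(x_0)+\vartheta C_1t/2}{2\pi_+}.$$
By (A2), $\vartheta(p_+-\lambda)\ge0$ on $\Lambda$. Define reference points as follows.

- If $\vartheta=1$, keep each positive point $x\in\Lambda$ with probability $\lambda/p_+(x)$.
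- If $\vartheta=-1$, keep all positive points in $\Lambda$. Each positive point outside $\Lambda$ also generates, with probability $\int_\Lambda(\lambda-p_+)/(1-\int_\Lambda p_+)$, an artificial point with density proportional to $\lambda-p_+$ on $\Lambda$.

In both cases there are $N\sim\mathrm{Bin}(n,\lambda H^d)$ reference points, independent and uniform given $N$. Since $d\ge4$, we have $N=n\lambda H^d(1+o(t))$. From now on $x_i$ denotes a reference point, and $D_{ij}=|x_i-x_j|$.

Identify opposite faces of $\Lambda$ and apply Theorem 3 after rescaling. We obtain cones $v_i=y_i-|\cdot-x_i|$ with $0\le y_i\le h/10$ and $\max_iv_i\ge0$. Their cells $C_i$ have volume $H^d/N$. Only points within distance $H/3$ of $x_0$ will be used, so the identification has no further effect. For large $C_1$,
$$\vartheta\,(m-P_X(C_i))\ge2tm.\tag{8}$$
Each reference point has at most $M=C(h/a)^d$ others within distance $3h$.

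**[Step 2] Mass near cell boundaries.** For $0<D_{ij}\le3h$, let $S_{ij}(\delta)=\{x\in C_j:v_j(x)-v_i(x)\le\delta\}$. We claim that
$$|S_{ij}(\delta)|\le Ch^d\delta/D_{ij}.\tag{9}$$
On the sphere $|x-x_j|=\rho$, this set confines $|x-x_i|$ to an interval of length $\delta$. By the law of cosines, the cosine of the angle between $x-x_j$ and $x_i-x_j$ lies in an interval of length at most $\delta(\rho+D_{ij})/(\rho D_{ij})$. That cosine has a bounded density on the sphere when $d\ge3$. Integrating over $\rho\le h$ proves (9).

The cells are independent of the unlabeled sample and have probability at most $2m$. Discretize each nested family $S_{ij}(\cdot)$ into $n$ equal increments of probability, and apply Bernstein's inequality. Since $n_{\rm u}m\gtrsim a^{-2}$, the measures $Q_{n_{\rm u}}$ and $P_X$ differ by at most $\omega=Cma\log n$ on all these sets and all cells. As $t\ge a^{2/3}$, we have $M\omega=o(tm)$.

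**[Step 3] A flow inequality.** Put
$$u_i=h/2+\vartheta\,(y_i-\hat f(x_i))\le2h.$$
Let $T_{ij}$ be the unlabeled mass in $C_j$ that Lemma 1 matches to $x_i$; it is zero if $x_i$ is artificial. A point $z$ contributing to it satisfies
$$\hat f(x_i)-|z-x_i|=\hat f(z)\ge\hat f(x_j)-|z-x_j|.$$
Hence $D_{ij}\le3h$ and
$$0\le v_j(z)-v_i(z)\le\vartheta(u_j-u_i).\tag{10}$$

Suppose that $u_i>0$ and $|x_i-x_0|\le H/4$.

- If $\vartheta=1$, then $\hat f(x_i)<h$. So $\sum_jT_{ij}=m$, while $\sum_jT_{ji}\le(1-t)m$ by (8).
- If $\vartheta=-1$, then $\hat f>v_i-h/2>-h$ on $C_i$. All its unlabeled mass is matched, to positive points within distance $2h$. So $\sum_jT_{ji}\ge(1+t)m$, while $\sum_jT_{ij}\le m$.

For $i\ne j$, put $K_{ij}=(T_{ij}-\omega)_+$ in the first case and $K_{ij}=(T_{ji}-\omega)_+$ in the second. For the indices $i$ just considered,
$$\sum_j(K_{ij}-K_{ji})\ge tm/2.\tag{11}$$
By (9) and (10), all pairs satisfy
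$$0\le K_{ij}\le Ch^d\,\frac{(u_j-u_i)_+}{D_{ij}}\,\mathbf 1\{D_{ij}\le3h\}.\tag{12}$$

**[Step 4] Exponential weights.** Let $w_i=(u_i)_+$, $\kappa=(\log n)^2/H$ and
$$\phi_i=\big(e^{-\kappa|x_i-x_0|}-e^{-\kappa H/4}\big)_+.$$
Multiply (11) by $w_i\phi_i^2$ and sum:
$$\frac{tm}2\sum_iw_i\phi_i^2\le\sum_{i,j}K_{ij}(w_i\phi_i^2-w_j\phi_j^2).$$
A term on the right is positive only if $w_j>w_i>0$. We have
$$(w_j-w_i)(w_i\phi_i^2-w_j\phi_j^2)=w_iw_j(\phi_i-\phi_j)^2-(w_i\phi_i-w_j\phi_j)^2.$$
Also $|\phi_i-\phi_j|\le C\kappa D_{ij}(\phi_i+e^{-\kappa H/4})$ for $D_{ij}\le3h$, since $\kappa h\to0$. By (12), the right side of the summed inequality is at most
$$CMh^{d+2}\kappa^2\sum_iw_i\big(\phi_i^2+e^{-\kappa H/2}\big).$$
Our choice of $H$ gives $Mh^{d+2}\kappa^2\lesssim tm/\log n$. Absorbing the first term yields
$$\sum_iw_i\phi_i^2\le2hn\,e^{-(\log n)^2/2}.$$
For the cell containing $x_0$ we have $\phi_i\ge1/2$, so $u_i\le h/10$. Since $|x_i-x_0|\le h/10$ and $|y_i|\le h/10$, it follows that $\vartheta\hat f(x_0)\ge h/5$. ∎

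## Appendix D Proof of Theorem 3

The torus has side $\ell=N^{1/d}$, and $D_{ij}=|x_i-x_j|$. Constants depend only on $d$.

### D.1 A concentration inequality

**Lemma 2.** *Let $d\ge4$, $B\ge1$, and let $F(x_1,\dots,x_N)$ be symmetric and Lipschitz. Suppose that almost everywhere $\nabla_iF=b_i+\sum_jJ_{ij}$, where the measurable vectors $b_i$ and $J_{ij}=-J_{ji}$ are equivariant under relabeling of the points, and*
$$\|b\|_{\ell^{4/3}}\le B,\qquad\sum_i\Big(\sum_j|J_{ij}|D_{ij}\Big)^2\le B^2,\qquad\max_i\sum_j|J_{ij}|\le2.$$
*Then, for independent uniform points, $|F-\mathbb EF|\le CB\log^2N$ with probability at least $1-e^{-c\log^2N}$.*

*Proof.* Let $P_s$ be the heat semigroup. Fix a configuration $x$, and put $Z=x+\sqrt s\,\zeta$ with $\zeta$ standard Gaussian. Then
$$\nabla_iP_sF(x)=\mathbb Eb_i(Z)+\sum_j\mathbb EJ_{ij}(Z).$$

**[Step 1] The terms $b_i$.** Let $\beta_i=\mathbb E|b_i(Z)|$ and $K_s(x)=\min_i\#\{j:D_{ij}\le\sqrt s\}\ge1$. If $D_{ij}\le\sqrt s$, exchanging the two starting points changes the Gaussian law by a density of bounded $L^4$ norm. Equivariance and Hölder's inequality give $\beta_i^{4/3}\le C\,\mathbb E|b_j(Z)|^{4/3}$. Summing over such $j$ gives $K_s\beta_i^{4/3}\le CB^{4/3}$. Since also $\sum_i\beta_i^{4/3}\le B^{4/3}$,
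$$\sum_i\beta_i^2\le CB^2K_s^{-1/2}.\tag{13}$$

**[Step 2] The terms $J_{ij}$.** Let $p$ be the density of $Z$, and let $p'$ be $p$ with arguments $i$ and $j$ exchanged. This exchange reverses the sign of $J_{ij}$ and preserves $pp'/(p+p')$. Therefore
$$\mathbb EJ_{ij}(Z)=\mathbb E\Big[J_{ij}\,\frac{p-p'}{p+p'}\Big].$$

The periodic heat kernel $k_s$ satisfies $|\nabla\log k_s(z)|\le|z|/s$. Indeed, each one-dimensional factor is even, decreases on a half period, and has $(\log k_s)''\ge-1/s$. With $D=|Z_i-Z_j|$ and $\zeta^*=\max_i|\zeta_i|$, it follows that
$$\frac{|p-p'|}{p+p'}\le\min\Big\{1,\frac{2D(\zeta^*\sqrt s+D)}s\Big\}\le\frac{2(1+\zeta^*)D}{\sqrt s}.$$
Jensen's inequality and the hypotheses now give
$$\sum_i\Big|\sum_j\mathbb EJ_{ij}(Z)\Big|^2\le\min\{4N,\ CB^2(\log N)/s\}.\tag{14}$$

**[Step 3] A martingale.** Run independent stationary Brownian motions $X(\tau)$ up to time $T=\ell^2\log^2N$. The martingale $P_{T-\tau}F(X(\tau))$ ends at $F(X(T))$. It starts within $o(B)$ of $\mathbb EF$, because $k_T$ is uniform up to relative error $e^{-c\log^2N}$. Its quadratic variation is
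$$\int_0^T\sum_i|\nabla_iP_sF(X(T-s))|^2\,ds.$$

For each $s\ge\log N$, Chernoff's bound gives $K_s(X(T-s))\ge c\min(s^2,N)$, except with probability $e^{-c\log^2N}$. Here we use $d\ge4$. By Markov's inequality, the exceptional times have total length at most one, except with a probability of the same form.

Since $T/\sqrt N\le\log^2N$, (13) and (14) then bound the quadratic variation by $CB^2\log^2N$. The exponential inequality for continuous martingales completes the proof. ∎

### D.2 A confined transport problem

Let the points be distinct, and fix $0<\epsilon\le1/(2r)$. Add a floor $v_0=0$, with its own cell $C_0$, and put $f_y=\max_{0\le i\le N}v_i$. Let $y$ minimize the strongly convex function
$$\int f_y-\sum_iy_i+\frac\epsilon2\sum_iy_i^2\qquad\text{over }(-\infty,r]^N.$$
Call $i\ge1$ *free* if $y_i<r$. All other indices, including $0$, are *pinned*. Ties between the functions $v_i$ have measure zero, so the optimality conditions are
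$$|C_i|+\epsilon y_i\le1\quad(i\ge1),\qquad\text{with equality for free }i.\tag{15}$$
Thus $y_i>0$, $C_i\subseteq B(x_i,r)$ and $|C_i|<1$ for $i\ge1$. Free cells have volume at least $1/2$. Moreover $|y_i-y_j|<D_{ij}$ for $i\ne j$, since otherwise the index with the smaller weight would be free and have a null cell.

Write $\rho_i=|x-x_i|$, $e_i=(x-x_i)/\rho_i$ and $e_0=0$. On the interface $\Sigma_{ij}=C_i\cap C_j$, let $\theta=|e_i-e_j|\le2$. Write $|\Sigma_{ij}|$ for its area, and define
$$c_{ij}=\int_{\Sigma_{ij}}\theta^{-1},\qquad\mathcal D(\phi,\phi')=\sum_{0\le i<j}c_{ij}(\phi_i-\phi_j)(\phi'_i-\phi'_j),\qquad\mathcal D(\phi)=\mathcal D(\phi,\phi).$$

**Lemma 3.** *For every $i\ge1$,*
$$\sum_{j\ge0}\int_{\Sigma_{ij}}\theta\le C,\qquad\sum_{j\ge1}c_{ij}D_{ij}^2\le Cr^{3+2/(d-1)}.$$

*Proof.* The outward normal of $C_i$ on $\Sigma_{ij}$ is $(e_i-e_j)/\theta$. Its inner product with $e_i$ is at least $\theta/2$. The divergence theorem for the fields $e_i$ and $\rho_ie_i$, together with $|C_i|\le1$, gives
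$$\sum_j\int_{\Sigma_{ij}}\theta\le2\int_{C_i}\frac{d-1}{\rho_i}\le C,\qquad\sum_j\int_{\Sigma_{ij}}\rho_i\theta\le2d.\tag{16}$$

Consider adjacent cells with $i,j\ge1$. Put $D=D_{ij}\le2r$ and $\Delta=|y_i-y_j|$. At any nearby point,
$$\rho_i\rho_j|e_i-e_j|^2=D^2-(\rho_i-\rho_j)^2.$$
If $\Delta>0$, the cell with the smaller weight is free, and $|\rho_i-\rho_j|\ge\Delta$ throughout it. By the area formula for a triangle, its points lie within distance
$$\rho_i\rho_j|e_i-e_j|/D\le Cr\sqrt{1-\Delta^2/D^2}$$
of the line through $x_i$ and $x_j$. This cell has diameter at most $2r$ and volume at least $1/2$. Hence
$$1-\Delta^2/D^2\ge c\,r^{-2-2/(d-1)},$$
which is also true if $\Delta=0$. On $\Sigma_{ij}$ we therefore have
$$\frac{D^2}\theta=\rho_i\theta\,\frac{\rho_j}{1-\Delta^2/D^2}\le Cr^{3+2/(d-1)}\rho_i\theta.$$
Now apply (16). ∎

### D.3 Sensitivity of a local average

Let $U$ be a ball of radius $r/20$. Put $\chi=\mathbf 1_U/|U|-1/N$ and $F=\int\chi f_y$.

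**Lemma 4.** *$F$ satisfies the hypotheses of Lemma 2 with $B=Cr^{5/6}$, uniformly in $\epsilon$.*

*Proof.* **[Step 1] The gradient.** Since $y_i>0$ and $|y_i-y_j|<D_{ij}$, the surfaces $\{v_i=v_j\}$ are smooth. For fixed $i\ge1$, two of them meet transversally off a line through two sample points, so their intersection has zero area. Cell volumes are therefore $C^1$ in the positions and weights near the solution, and
$$\frac{d}{d\tau}|C_i|=\sum_j\int_{\Sigma_{ij}}\frac{\dot v_i-\dot v_j}\theta,\qquad\dot v_i=\dot y_i+\dot x_i\cdot e_i,\quad\dot v_0=0.$$
By strong convexity, $y$ is a locally Lipschitz function of distinct positions. Wherever it is differentiable, $\dot y_i=0$ for pinned $i$.

For a vector $\phi$, write $\bar\phi=\sum_{i\ge0}\phi_i\mathbf 1_{C_i}$. Let $G$ be the unique vector vanishing at pinned indices such that
$$\mathcal D(G,\phi)+\epsilon\sum_iG_i\phi_i=\int\chi\bar\phi\tag{17}$$
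for every $\phi$ vanishing there. Differentiate the equalities in (15), multiply by $G_i$, sum, and use (17) with $\phi=\dot y$. This gives
$$\nabla_iF=\int_{C_i}\chi e_i-\sum_{j\ge0}(G_i-G_j)\int_{\Sigma_{ij}}\frac{e_i}\theta.$$
For $i,j\ge1$ define
$$J_{ij}=-(G_i-G_j)\int_{\Sigma_{ij}}\frac{e_i+e_j}{2\theta},$$
and let $b_i=\nabla_iF-\sum_jJ_{ij}$. These vectors are equivariant, $J$ is antisymmetric, and
$$|J_{ij}|\le c_{ij}|G_i-G_j|,\qquad|b_i|\le\int_{C_i}|\chi|+\sum_{j\ge0}|G_i-G_j||\Sigma_{ij}|.\tag{18}$$

For a nondecreasing function $\Phi$, use $\phi=\Phi(G)-\Phi(0)$ in (17). Since $G_i\phi_i\ge0$ and $\int\chi=0$,
$$\mathcal D(G,\Phi(G))\le\int\chi\,\Phi(\bar G).\tag{19}$$
The choices $\Phi=\mathbf 1_{[G_i,\infty)}$ and $\Phi=\mathbf 1_{(G_i,\infty)}$ show that $\sum_j|J_{ij}|\le2$.

**[Step 2] Level sets.** Let $\mu$ be a median of $\bar G$. For $k\in\mathbb Z$, put $s_k=2^k|\mu|$, or $s_k=2^k$ if $\mu=0$. For either sign, define
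$$T^k=\min\{(\pm(G-\mu)-s_k)_+,\ s_k\},\qquad V_k=|\{\bar T^k>0\}|\le N/2.$$
These pieces sum to $(G-\mu)_\pm$. At pinned indices, $T^k$ equals $0$ or $s_k$. By (19),
$$\mathcal D(T^k)\le s_k\min\{2,V_k/|U|\}.\tag{20}$$

Let $L_k=\sum_{i<j}|T^k_i-T^k_j||\Sigma_{ij}|$ be the total variation of $\bar T^k$. At most $2V_k$ free indices have $T^k_i>0$. By the Cauchy–Schwarz inequality and Lemma 3, the pairs containing one of them contribute at most $C\sqrt{V_k\mathcal D(T^k)}$ to $L_k$.

For the other pairs, the difference is $0$ or $s_k$. As $|\Sigma_{ij}|\le2c_{ij}$, they contribute at most $2\mathcal D(T^k)/s_k\le4\min(1,V_k)$. Treating $s_k\le1$ and $s_k>1$ separately, we find
$$L_k\lesssim\sqrt{s_kV_k}+s_k^{-1/(d-2)}.$$

The isoperimetric inequality on the torus gives $s_kV_{k+1}^{(d-1)/d}\lesssim L_k$. Thus $z_k=V_ks_k^{d/(d-2)}$ satisfies $z_{k+1}^{(d-1)/d}\lesssim z_k^{1/2}+1$. The supremum of $z_k$ is finite, since $G$ is bounded and $V_k\le N$. As $(d-1)/d>1/2$, it is at most $C$. Hence
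$$V_k\lesssim s_k^{-d/(d-2)},\qquad L_k\lesssim s_k^{-1/(d-2)}.\tag{21}$$

**[Step 3] The two norms.** By (19) and (21),
$$\mathcal D(G)\le\int|\chi||\bar G-\mu|\lesssim\sum_ks_k\min\{1,r^{-d}s_k^{-d/(d-2)}\}\lesssim r^{2-d}.$$
The Cauchy–Schwarz inequality and Lemma 3 now give, for $d\ge4$,
$$\sum_i\Big(\sum_j|J_{ij}|D_{ij}\Big)^2\lesssim r^{5-d+2/(d-1)}\le r^{5/3}.$$

For $i\ge1$, put $b^k_i=\sum_j|T^k_i-T^k_j||\Sigma_{ij}|$. By (21), $\|b^k\|_1\lesssim s_k^{-1/(d-2)}$. By Lemma 3 and (20), $\|b^k\|_2\lesssim s_k^{1/2}$. Therefore
$$\|b^k\|_{4/3}\lesssim\begin{cases}s_k^{-1/(d-2)},&s_k>1,\\ \|b^k\|_1^{1/2}\|b^k\|_2^{1/2}\lesssim1,&1/N\le s_k\le1,\\ N^{1/4}s_k^{1/2},&s_k<1/N.\end{cases}$$
The middle case uses $d\ge4$. Summing over $k$ and both signs in (18) gives $\|b\|_{4/3}\lesssim\log N\le r^{5/6}$.

In particular, $\nabla F$ is bounded. Configurations with coinciding points have codimension $d$, so $F$ extends to a symmetric Lipschitz function on all configurations. ∎

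### D.4 Completion of the proof

Translation invariance gives $\mathbb EF=0$. By Lemmas 2 and 4,
$$|F|\le Cr^{5/6}\log^2N=o(r)$$
with probability at least $1-e^{-c\log^2N}$. Apply this to $O(N)$ balls whose centers form a $1$-net. Since $f_y$ is $1$-Lipschitz, its oscillation is less than $r$ with a probability of the same form, uniformly in $\epsilon$.

By (15), $\sum_{i\ge1}|C_i|<N$, so $\min f_y=0$. On the above event, every $i\ge1$ is therefore free, and $|C_i|=1-\epsilon y_i$.

Let $\epsilon\to0$ along a sequence. By the reverse Fatou lemma, the event occurs infinitely often with probability at least $1-e^{-c\log^2N}$. In that case, take a limit point $y\in[0,r]^N$ of the corresponding weights. Cell volumes are continuous in $y$, so all $N$ cells have volume one. The open set $\{\max_{i\ge1}v_i<0\}$ then has measure zero, and is empty. ∎
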